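# DEGREES OF EFFICIENCY FOR BROWNIAN OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree of a weakly efficient point is the order at which the oriented distance, centered at that point, grows on the admissible set. Superefficient points have degree one. We determine which degrees occur when the admissible set is the range of a Brownian motion in $\mathbb R^n$, $n\ge2$, over the time interval $[0,1]$, and the ordering cone is closed, convex and pointed with nonempty interior. For each fixed $q\ge 1$, almost surely, the efficient points of degree $q$ form a nonempty set of Hausdorff dimension $1-2p+1/q$ if this number is nonnegative, and there are none otherwise. Here $p$ is the harmonic exponent of the complement of the cone. For two independent objectives and the Pareto order, almost surely, the largest degree is exactly $3$ and every weakly efficient point is efficient. For three or more, there are almost surely efficient points of infinite degree and weakly efficient points which are not efficient.

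**Key words.** vector optimization, oriented distance, superefficiency, forcing function, Brownian motion, cone points, Hausdorff dimension

**AMS subject classifications.** 90C29, 90C31, 60J65, 28A80

**1. Introduction.** The solutions of a vector optimization problem are not all equally robust. Near some of them every gain must be paid for by a proportional loss; near others a sizeable gain costs almost nothing. Zaffaroni [14] showed that such differences can be read from one scalar function, the oriented distance $\Delta_{-K}(\cdot-y_0)$ of Hiriart-Urruty [9]. In particular $y_0$ is strictly efficient when this function is bounded below on the admissible set by a forcing function of $\|y-y_0\|$. It is superefficient, in the sense of Borwein and Zhuang [4], when the forcing function can be taken linear. Growth conditions of intermediate strength play a part in the theory of Hölder stability; see Bednarczuk [3].

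That the classes in such a hierarchy are different is usually shown by examples built for the purpose. This leaves open which degrees of efficiency are met in a problem that nobody has designed, and how many points have each degree. We study this question for Brownian objectives. These have been a standard model of a continuous function with many local minima since the work of Kushner [11]; see [5] for their use in average case analysis and [15] for statistical models with several objectives.

The answer depends on the ordering cone through a single number $p\in(0,1)$. For each fixed $q$, the efficient points at which the oriented distance grows with order $q$ have almost surely dimension
$$h(q)=1-2p+\frac1q,$$
and they exist precisely when $h(q)\ge0$. The value $p=1/2$ is thus a threshold. Above it, the order of growth has a finite, deterministic maximum, and one power-type forcing function serves the whole efficient frontier. Below it, efficient points of infinite degree appear and weak efficiency differs from efficiency. For the Pareto order with independent objectives, the threshold is crossed in passing from two objectives to three.

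An efficient point of a Brownian path is a particular kind of *cone point*: the path stays in the complement of a convex cone with vertex at that point. In the plane, Evans [7] computed the dimension of the two-sided local cone points, and our value $h(1)=2-2p$ agrees with his. In higher dimension, Alexander and Eldan [1] exclude points at which the path is confined to a convex cone smaller than a halfspace, whereas our confining cones are larger than a halfspace. Those results concern whether a cone is avoided. The degree measures how narrowly it is avoided, and to our knowledge the resulting spectrum is new even in the plane.

We use the exit time asymptotics of [6, 2] and the second moment method for random fractals, as developed for instance in [10, 12]. The additional ingredient is that a suitable scalarizing function commutes with translations along a line. This allows us to compute how often the path passes close to the cone, with no smoothness assumption on its boundary.

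Section 2 contains the definitions and the known facts we need. Section 3 gives three estimates for the scalarizing function along a Brownian path. The main result is stated and proved in Section 4. In Section 5 it is applied to planar cones and to the Pareto order.

**2. Degrees of Efficiency.** Throughout, $n\ge2$ and $K\subset\mathbb R^n$ is a closed, convex, pointed cone with nonempty interior. Let $S\subset\mathbb R^n$ be compact. A point $y_0\in S$ is *efficient*, $y_0\in E(S)$, if $(S-y_0)\cap-K=\{0\}$. It is *weakly efficient*, $y_0\in WE(S)$, if $(S-y_0)\cap-\operatorname{int}K=\emptyset$.

With $d_A$ the distance to the set $A$, the oriented distance is $\Delta_{-K}=d_{-K}-d_{(-K)^c}$. By [14, Theorem 4.6], $y_0$ is *superefficient*, $y_0\in SE(S)$, if and only if $\Delta_{-K}(y-y_0)\ge L\|y-y_0\|$ for some $L>0$ and all $y\in S$.

For compact $S$, efficient points are strictly efficient and locally superefficient points are superefficient. The six classes of [14] then reduce to $SE(S)\subseteq E(S)\subseteq WE(S)$, and any finer information lies in the forcing function.

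**Definition 2.1.** The *degree* $\deg y_0$ of a point $y_0\in WE(S)$ is the infimum of the numbers $q\ge1$ for which there exists $L>0$ such that
$$\Delta_{-K}(y-y_0)\ge L\|y-y_0\|^q\qquad\forall y\in S .$$
If there is no such number, $\deg y_0=\infty$.

Superefficient points have degree $1$, and points of $WE(S)\setminus E(S)$ have degree $\infty$.

The degree does not depend on the norm, so we choose a convenient one. Fix $e\in\operatorname{int}K$ and put (compare [8])
$$\varphi(y)=\min\{s\in\mathbb R: y\in se-K\},\qquad \|y\|=\max\{\varphi(y),\varphi(-y)\}.$$
The function $\varphi$ is sublinear and 1-Lipschitzian, $\|e\|=1$, and
$$\varphi(y+se)=\varphi(y)+s .$$
Moreover $-K=\{\varphi\le0\}$, $-\operatorname{int}K=\{\varphi<0\}$ and $d_{-K}=\max\{\varphi,0\}$. Hence $\Delta_{-K}$ can be replaced by $\varphi$ in Definition 2.1.

From now on $W$ is a standard Brownian motion in $\mathbb R^n$ and
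$$S=W([0,1]).$$
A nondegenerate covariance is reduced to this case by a linear change of variables, which also transforms $K$. A constant drift does not affect almost sure statements, by the Cameron–Martin theorem.

Let $\Sigma$ be the complement of $-K$ in the Euclidean unit sphere. It is a connected Lipschitz domain containing a closed hemisphere.

**Definition 2.2.** The *harmonic exponent* $p=p(K)$ is the positive root of $p(p+n-2)=\lambda$, where $\lambda$ is the first Dirichlet eigenvalue of the Laplace–Beltrami operator on $\Sigma$. For $q\in[1,\infty]$ we put $h(q)=1-2p+1/q$, with $1/\infty=0$.

Comparison with a hemisphere gives $0<p<1$. By the theorem of DeBlassie [6], in the form given by Bañuelos and Smits [2], the probability that $e+W$ avoids $-K$ up to time $t$ is asymptotic to a positive multiple of $t^{-p/2}$ as $t\to\infty$. By scaling, for all $a,t>0$,
$$c\min\{1,a/\sqrt t\}^p\le \mathbb P\big(\varphi(W(s))>-a\ \ \forall s\le t\big)\le C(a/\sqrt t)^p. \tag{2.1}$$
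Here and below $c$ and $C$ are positive constants whose values may change. The upper bound also holds with "$\ge$" in the event.

We write $\dim$ for Hausdorff dimension and use three more standard facts from [12].

- Brownian paths are almost surely Hölder continuous of every order less than $1/2$.
- A set carrying a nonzero finite measure $\mu$ with finite energy $\mathcal E_\beta(\mu)=\iint|u-v|^{-\beta}d\mu(u)\,d\mu(v)$ has dimension at least $\beta$.
- (Kaufman's theorem.) For $n\ge2$, almost surely, $\dim W(Z)=2\dim Z$ for all $Z\subseteq[0,1]$.

Finally, let $\Phi:\mathbb R^n\to\mathbb R$ be continuous with $\Phi(y+se)=\Phi(y)+s$, and let $\zeta$ be a Gaussian vector with covariance $\theta^2\mathrm{Id}$. Conditioning on the component of $\zeta$ orthogonal to $e$, we obtain
$$\mathbb P\big(\Phi(\zeta)\in[b,b+\rho]\big)\le C\rho/\theta\qquad(b\in\mathbb R,\ \rho>0), \tag{2.2}$$
with $C$ independent of $\Phi$ and of the mean of $\zeta$.

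**3. Scalarization along a Brownian Path.** The first estimate bounds the probability that the path nearly avoids $-K$ and yet comes back close to it.

**Lemma 3.1.** *If $0<a\le\sqrt\tau\le r$ and $T\ge2\tau$, then*
$$\mathbb P\Big(\min_{[0,T]}\varphi(W)\ge-a,\ \ \min_{[\tau,T]}\varphi(W)\le a,\ \ \|W(\tau/2)\|\le r\Big)\le C\Big(\frac a{\sqrt\tau}\Big)^{p+1}\Big(\frac r{\sqrt T}\Big)^p .$$

*Proof.* Put $V(x)=\mathbb P(\varphi(x+W(s))>0\ \forall s\le T-\tau)$. By (2.1), $V(x)\le C(\|x\|/\sqrt T)^p$.

Let $w$ be the density of $W(\tau)-W(\tau/2)$. Condition on the path up to time $\tau/2$, with $W(\tau/2)=x$ and $\|x\|\le r$. The conditional probability that $\min_{[\tau,T]}\varphi(W)\in(-2a,a]$ is
$$\int\big[V(x+z+2ae)-V(x+z-ae)\big]w(z)\,dz=\int V(x+z)\big[w(z-2ae)-w(z+ae)\big]dz .$$
This is at most
$$CT^{-p/2}\int_{-a}^{2a}\!\int(r+\|z\|)^p\,|\partial_ew(z-be)|\,dz\,db\le C\frac a{\sqrt\tau}\Big(\frac r{\sqrt T}\Big)^p .$$
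It remains to multiply by the probability that $\varphi(W)\ge-a$ on $[0,\tau/2]$, which is at most $C(a/\sqrt\tau)^p$. $\square$

The next two lemmas provide the pieces from which points of a given degree will be assembled. Put $\varepsilon=1/20$. We denote by $X$ a Brownian motion with covariance $\sigma^2\mathrm{Id}$, and constants may now depend on $\sigma$.

**Definition 3.2.** Let $\ell>\ell'>0$. A path $\omega$ on $[0,T]$ with $\omega(0)=0$ *climbs from $\ell'$ to $\ell$* if $\varphi(\omega(s))\ge-\ell'/4$ for all $s$ and
$$\|\omega(T)-(\ell-\ell')e\|\le\varepsilon(\ell-\ell'). \tag{3.1}$$

**Lemma 3.3.** *If $\ell\ge2\ell'$ and $\ell^2/4\le T\le\ell^2$, then $X|_{[0,T]}$ climbs from $\ell'$ to $\ell$ with probability at least $c(\ell'/\ell)^p$.*

*Proof.* By scaling let $\ell=1$. Put $a=\ell'/4$, $t=T/2$ and $H_u=\{\varphi(X(s))>-a\ \forall s\le u\}$. By (2.1), $\mathbb P(H_t)\ge ca^p$. Conditioning at time $t/2$ and using (2.2), we get
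$$\mathbb P\big(H_t,\ \varphi(ae+X(t))\le\delta\big)\le Ca^p\delta .$$

If $\|X(t)\|>\Lambda$, then for some $k\ge0$ the increment of $X$ on $[2^{-k-1}t,2^{-k}t]$ has norm greater than $\Lambda2^{-k/4}/7$. This increment is independent of $H_{2^{-k-1}t}$. Therefore
$$\mathbb P\big(H_t,\ \|X(t)\|>\Lambda\big)\le Ca^p\sum_{k\ge0}2^{kp/2}\exp(-c\Lambda^22^{k/2}).$$

We can thus fix $\delta<\varepsilon$ and $\Lambda$, independent of $a$ and $T$, such that with probability at least $ca^p$ the event $H_t$ holds and $x=ae+X(t)$ satisfies $\varphi(x)\ge\delta$ and $\|x\|\le\Lambda+1$.

For such $x$ consider the polygonal line with vertices
$$x,\qquad x+(\Lambda+2)e,\qquad(\Lambda+2)e,\qquad(1-\ell'+a)e .$$
It has bounded length and $\varphi\ge\delta$ along it. Parametrize it on $[t,T]$ with constant speed. By the Cameron–Martin theorem, $ae+X$ follows it within distance $\delta/2$ with conditional probability at least $c$. In that case $X$ climbs. $\square$

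For the second piece, fix $v\in-\partial K$ with $\|v\|=4$. Let $g$ be the piecewise linear path on $[0,2]$ with values $0,\ v,\ v-e,\ v,\ e$ at the times $0,\frac12,1,\frac32,2$. Put $J=[\frac12,\frac32]$.

**Definition 3.4.** A path $\omega$ on $[0,2]$ with $\omega(0)=0$ *dips* if $\sup_s\|\omega(s)-g(s)\|\le1/4$ and $\|\omega(2)-e\|\le\varepsilon$.

A path which dips satisfies (3.1) with $\ell=2$ and $\ell'=1$. Since $\varphi(g)\ge0$ outside $J$, and $e+g(s)\in v+[0,1]e$ on $J$, it also satisfies
$$\varphi(\omega(s))\ge-\tfrac14\quad(s\notin J),\qquad\qquad 2\le\|x+\omega(s)\|\le6\quad(s\in J,\ \|x-e\|\le\varepsilon). \tag{3.2}$$

**Lemma 3.5.** *Let $F(x)=\min_{s\in J}\varphi(x+X(s))$. If $\|x-e\|\le\varepsilon$ and $0<\rho\le\varepsilon$, then*
$$\mathbb P\big(X|_{[0,2]}\text{ dips},\ |F(x)-\rho|\le\rho/4\big)\ge c\rho .$$

*Proof.* Let $\psi$ be equal to $1$ on $J$, zero at $0$ and $2$, and affine on the two remaining intervals. Projecting on $\psi e$ in the Cameron–Martin space, write $X=X^0+\xi\psi e$, where $\xi$ is a nondegenerate real Gaussian variable independent of $X^0$. Adding $\theta\psi e$ to the path adds $\theta$ to $F(x)$ and does not move the endpoint.

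Choose $M$ such that the event $U=\{\sup\|X-g\|<\varepsilon,\ |\xi|\le M\}$ has positive probability. We have $\min_J\varphi(e+g)=0$, so $|F(x)|\le2\varepsilon$ on $U$. Hence on $U$ the numbers $\theta$ with $|F(x)+\theta-\rho|\le\rho/4$ form an interval of length $\rho/2$ contained in $[-4\varepsilon,4\varepsilon]$. For these $\theta$ the path $X+\theta\psi e$ dips, because $5\varepsilon=1/4$.

So, for a set of values of $X^0$ of probability at least $\mathbb P(U)$, the event in the statement holds whenever $\xi$ lies in a certain interval of length $\rho/2$ inside $[-M-1,M+1]$. The density of $\xi$ is bounded away from zero there. $\square$

**4. The Spectrum of Degrees.** We can now give the main result.

**Theorem 4.1.** *Let $n\ge 2$, let $K\subset\mathbb R^n$ be a closed, convex, pointed cone with nonempty interior, and let $S=W([0,1])$.*

a) *Almost surely $\dim SE(S)=\dim E(S)=\dim WE(S)=2-2p$.*

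b) *Fix $q\in[1,\infty]$ with $h(q)\ge0$. Almost surely the efficient points of degree exactly $q$ form a nonempty set of dimension $h(q)$.*

c) *Almost surely, for all $q\in[1,\infty]$ simultaneously, the set $\{y\in WE(S):\deg y\ge q\}$ is nonempty and has dimension $h(q)$ if $h(q)\ge0$, and is empty if $h(q)<0$.*

d) *Let $p>1/2$ and $q^*=1/(2p-1)$. Almost surely $WE(S)=E(S)$, the largest degree is $q^*$, and for every $q>q^*$ there exists a random $L>0$ such that*
$$\Delta_{-K}(y-y_0)\ge L\|y-y_0\|^q\qquad\forall y\in S,\ \ \forall y_0\in E(S). \tag{4.1}$$

e) *Let $p<1/2$. Almost surely $\dim\big(WE(S)\setminus E(S)\big)=1-2p$.*

The proof rests on three propositions. The first gives all the upper bounds.

**Proposition 4.2.** *Almost surely $\dim WE(S)\le2-2p$. Fix $1<q<\infty$. If $h(q)\ge0$, then almost surely $\dim\{y\in WE(S):\deg y>q\}\le h(q)$. If $h(q)<0$, then almost surely (4.1) holds, for some $L>0$, with $WE(S)$ in place of $E(S)$.*

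*Proof.* The times $t$ with $W(t)\in WE(S)$ form a compact set. By (2.1) and time reversal, it almost surely contains neither $0$ nor $1$. It is therefore enough to argue on the event that this set lies in $[2T,1-2T]$, for a fixed $T>0$.

Take $\eta>0$ so small that $q(1-\eta)>1+\eta/2$. For large $k$ put
$$r=2^{-k},\qquad\rho=r^q,\qquad\tau=r^{2+\eta},\qquad a=2\rho^{1-\eta},$$
so that $a\le\sqrt\tau\le r$. Let $F_k$ be the set of $y_0\in WE(S)$ for which some $y\in S$ satisfies $\|y-y_0\|\ge r$ and $\varphi(y-y_0)\le\rho$.

To each grid point $t_i=i\rho^2\in[T,1-T]$ correspond two independent Brownian paths $s\mapsto W(t_i\pm s)-W(t_i)$, of durations $1-t_i$ and $t_i$. Call $t_i$ *marked* if one of them satisfies the event of Lemma 3.1, with its own duration, and $\varphi\ge-a$ along the other. By Lemma 3.1 and (2.1), the expected number of marked points is at most
$$C_T\,\rho^{-2}a^p(a/\sqrt\tau)^{p+1}r^p\le C_T\,\rho^{-h(q)-4\eta}. \tag{4.2}$$

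By Hölder continuity, almost surely for all large $k$, the oscillation of $W$ is at most $\rho^{1-\eta}$ on intervals of length $\rho^2$, and at most $r/2$ on intervals of length $\tau$. Let $y_0=W(t)\in F_k$, let $y=W(u)$ be as in the definition of $F_k$, and choose $t_i$ with $|t_i-t|\le\rho^2$. Then
$$\min_{[0,1]}\varphi(W-W(t_i))\ge-a,\qquad\varphi(W(u)-W(t_i))\le a,\qquad\|W(u)-W(t_i)\|>r/2 .$$
The last inequality forces $|u-t_i|>\tau$, so $t_i$ is marked. Thus $F_k$ is covered by the balls of radius $\rho^{1-\eta}$ centered at the images of the marked points.

We now sum (4.2) over $k$. If $h(q)\ge0$, we obtain $\dim\limsup_k F_k\le(h(q)+4\eta)/(1-\eta)$ almost surely, and we let $\eta\to0$. If $h(q)<0$ and $\eta$ is small, almost surely $F_k$ is empty for all large $k$.

If $y_0\in WE(S)$ lies in no $F_k$ with $k\ge k_0$, then
$$\varphi(y-y_0)\ge\min\{2^{-k_0},\|y-y_0\|/2\}^q\qquad\forall y\in S.$$
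Since $S$ is bounded, this gives the inequality in (4.1) with $L$ depending only on $k_0$, $q$ and the diameter of $S$. The two assertions about $q$ follow.

For the first assertion, mark $t_i$ whenever $\varphi\ge-a$ along both paths. The corresponding balls cover $WE(S)$, and their expected number is at most $C_T\rho^{-2}a^{2p}$. $\square$

For the lower bounds we treat two situations together.

- **(I)** $q\in(1,\infty]$, $h(q)\ge0$ and $\beta=h(q)/2$. A point of a compact set is *of the required kind* if it is efficient and has degree $q$.
- **(II)** $p<1/2$ and $0<2\beta<1-2p$. A point is *of the required kind* if it is weakly efficient but not efficient.

In both cases $0\le\beta<1$.

**Proposition 4.3.** *For every $\sigma>0$ there is a Borel set $\mathcal G$ of paths on $[0,1]$, with $\mathbb P(X\in\mathcal G)>0$, having the following property. If $X\in\mathcal G$, there is a nonempty set $Z\subset[0,1]$ with $\dim Z\ge\beta$ such that, for every $t\in Z$, the point $X(t)$ is of the required kind in $X([0,1])$ and*
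$$\|X(0)-X(t)-e\|\le\varepsilon,\qquad\|X(1)-X(t)-e\|\le\varepsilon .$$

*Proof. Step 1: a tree of intervals.* The construction depends on a *schedule*. In case (I) this is a sequence of pairs of integers $(j_k,m_k)$ with $j_1\ge1$ and $j_k+2\le m_k<j_{k+1}$, to be chosen in Step 5. In case (II) it is the single pair $(j_1,m_1)=(0,\infty)$. The constants $c$ and $C$ will not depend on the schedule.

Call the $j_k$ *dip levels*. Put $R_j=2$ at dip levels and $R_j=2(j+10)$ at all other levels $j\ge0$. Define
$$\ell_0=1,\qquad\ell_{j+1}=\ell_j/R_j,\qquad\ell_\infty=0 .$$
No two dip levels are consecutive. Hence, uniformly in the schedule,
$$R_j\le20\cdot2^j,\qquad\ell_j\le1/\lfloor j/2\rfloor!,\qquad\log\ell_{j+1}/\log\ell_j\to1. \tag{4.3}$$

The only interval of level $0$ is $[0,1]$. An interval of level $j$ has length $\ell_j^2$. Cut its middle half into closed intervals of length $\ell_{j+1}^2$, and keep the first, the third, and so on. These $R_j^2/4$ *children* are intervals of level $j+1$. There are thus $4^{-j}\ell_j^{-2}$ intervals of level $j$. At a dip level there is only one child, the second quarter of its parent.

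*Step 2: the events.* We consider only those $N\ge 1$ for which $N-1$ is not a dip level. Let $I$ be an interval of level $N$, with ancestors $I_j=[a_j,b_j]$ and $I_N=I$. For $j<N$, the *backward* and *forward* paths of level $j$ are
$$s\mapsto X(a_{j+1}-s)-X(a_{j+1})\ \ (s\le a_{j+1}-a_j),\qquad s\mapsto X(b_{j+1}+s)-X(b_{j+1})\ \ (s\le b_j-b_{j+1}).$$
Their durations lie in $[\ell_j^2/4,\ell_j^2]$.

If $j$ is not a dip level, let $G_j$ be the event that both paths climb from $\ell_{j+1}$ to $\ell_j$. By Lemma 3.3, $\mathbb P(G_j)\ge cR_j^{-2p}$.

If $j$ is a dip level, let $G_j$ be the event that the backward path climbs from $\ell_{j+1}$ to $\ell_j$ and that the forward path dips, after space is divided by $\ell_{j+1}$ and time by $\ell_{j+1}^2$.

In either case $G_j$ depends only on the increments of $X$ in $I_j\setminus I_{j+1}$.

For $j_k<N$, let $J_k$ be the middle half of $[b_{j_k+1},b_{j_k}]$. With $m=\min\{m_k,N\}$, define
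$$T_k=\Big\{\Big|\min_{u\in J_k}\varphi\big(X(u)-X(b_m)\big)\Big|\le\ell_m/4\Big\}.$$
This event depends only on the increments in $[b_m,b_{j_k}]$. Let $A(I)$ be the intersection of all the $G_j$ with $j<N$ and all the $T_k$ with $j_k<N$.

After rescaling, $T_k$ is the event $|F(x)-\rho|\le\rho/4$ of Lemma 3.5, with
$$x=\frac{X(b_{j_k+1})-X(b_m)+\ell_me}{\ell_{j_k+1}},\qquad\rho=\frac{\ell_m}{\ell_{j_k+1}}\le\varepsilon .$$
If $G_{j_k+1},\dots,G_{m-1}$ hold, then adding the inequalities (3.1) gives $\|x-e\|\le\varepsilon$. On these events, Lemmas 3.3 and 3.5 yield
$$\mathbb P\big(G_{j_k}\cap T_k\ \big|\ \text{increments outside } I_{j_k}\setminus I_{j_k+1}\big)\ge c\,\ell_m/\ell_{j_k}. \tag{4.4}$$
By independence of increments it follows that
$$\mathbb P(A(I))\ge c^N\ell_N^{2p}/\Pi_N,\qquad\text{where}\quad\Pi_i=\prod_{k:\,j_k<i}\frac{\ell_{j_k}}{\ell_{\min\{m_k,i\}}}. \tag{4.5}$$

*Step 3: correlations.* Let $I$ and $I'$ have level $N$, and let $i$ be the level of their last common ancestor. We claim that
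$$\mathbb P(A(I)\cap A(I'))\le C^{i+1}\ell_i^{-2p}\,\Pi_i\ \mathbb P(A(I))\,\mathbb P(A(I')). \tag{4.6}$$
For $I=I'$ we have $i=N$, and this is (4.5). Otherwise suppose that $I$ lies to the left of $I'$. The level $i$ is not a dip level. Call an index $k$ *open* if $j_k<i<m_k$; there is at most one.

Let $A^-$ be the intersection of the $G_j$ with $j<i$ and the $T_l$ with $j_l<i$, leaving out $G_{j_k}$ and $T_k$ if $k$ is open. This event is the same for $I$ and $I'$, and it depends only on increments outside $I_i$. Let $A^+(I)$ be the intersection of the $G_j$ with $j>i$ and the $T_l$ with $j_l>i$. It depends only on increments in $I_{i+1}$. Hence $A^-$, $A^+(I)$ and $A^+(I')$ are independent. Let $P^*$ be the product of their probabilities.

If no index is open, then
$$\mathbb P(A(I))=\mathbb P(A^-)\,\mathbb P(G_i)\,\mathbb P(A^+(I)),\qquad\mathbb P(A(I)\cap A(I'))\le P^* .$$

Suppose that $k$ is open, and let $m=\min\{m_k,N\}>i$. By (4.4),
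$$\mathbb P(A(I))\ge c\,(\ell_m/\ell_{j_k})\,\mathbb P(A^-)\,\mathbb P(G_i)\,\mathbb P(A^+(I)).$$
To bound the intersection we use two time intervals on which $A^-$, $A^+(I)$ and $A^+(I')$ do not depend. The first is a discarded interval $\Gamma$, of length $\ell_{i+1}^2$, between $I_{i+1}$ and $I'_{i+1}$. The second is the first quarter $\Gamma'$ of $[b_{j_k+1},b_{j_k}]$, of length $\ell_{j_k}^2/8$.

The event $T_k(I')$ does not depend on the increments in $\Gamma$. In $T_k(I)$, the increment of $X$ over $\Gamma$ is added to all the vectors $X(u)-X(b_m)$, $u\in J_k$. By (2.2), given the increments outside $\Gamma$, the event $T_k(I)$ has probability at most $C\ell_m/\ell_{i+1}$. In the same way, given the increments outside $\Gamma'$, the event $T_k(I')$ has probability at most $C\ell_m/\ell_{j_k}$. Applying these two bounds in turn, we get
$$\mathbb P(A(I)\cap A(I'))\le C\,\frac{\ell_m}{\ell_{i+1}}\,\frac{\ell_m}{\ell_{j_k}}\,P^* .$$

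In both cases the formula for $A(I)$ has an analogue for $A(I')$, and
$$\mathbb P(G_i)\ge cR_i^{-2p},\qquad\mathbb P(A^-)\ge c^i\ell_i^{2p}\prod_{l:\,m_l\le i}\ell_{m_l}/\ell_{j_l}.$$
Powers of $R_i$ are absorbed in $C^{i+1}$ by (4.3), and (4.6) follows.

*Step 4: energy.* Let $\nu_I$ be the uniform probability measure on $I$, and put
$$\mu_N=4^N\ell_N^2\sum_{I\text{ of level }N}\frac{\mathbf 1_{A(I)}}{\mathbb P(A(I))}\,\nu_I .$$
Its expected total mass is $1$. The proportion of pairs $(I,I')$ whose last common ancestor has level $i$ is at most $4^i\ell_i^2$. If $i<N$, such intervals are at distance at least $\ell_{i+1}^2$. Also $\mathcal E_\beta(\nu_I)=C\ell_N^{-2\beta}$, since $\beta<1$. Hence (4.6) gives
$$\mathbb E\,\mathcal E_\beta(\mu_N)\le\sum_{i\ge0}C^{i+1}\ell_i^{\,2-2p-2\beta}\,\Pi_i. \tag{4.7}$$

*Step 5: choice of the schedule.* In case (II) we have $\Pi_i=1/\ell_i$ and $1-2p-2\beta>0$, so the series converges by (4.3).

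In case (I), fix finite numbers $1<\theta_1<\theta_2<\cdots$ tending to $q$. Suppose that the pairs with index less than $k$ have been chosen. By (4.3), for every sufficiently large $j_k$ there is $m_k\ge j_k+2$ such that
$$q_k:=\log\ell_{m_k}/\log\ell_{j_k}\in[\theta_k,\theta_{k+1}].$$
For $i>j_k$ we have
$$\ell_{j_k}/\ell_{\min\{m_k,i\}}\le\ell_i^{-1+1/q_k}.$$
Indeed, if $i\le m_k$ then $\ell_{j_k}=\ell_{m_k}^{1/q_k}\le\ell_i^{1/q_k}$. If $i>m_k$, the left side equals $\ell_{m_k}^{-1+1/q_k}$.

Since $2\beta=1-2p+1/q$, the terms of (4.7) with $j_k<i\le j_{k+1}$ have sum at most
$$\Big(\prod_{l<k}\frac{\ell_{j_l}}{\ell_{m_l}}\Big)\sum_{i>j_k}C^{i+1}\big(\lfloor i/2\rfloor!\big)^{-(1/\theta_{k+1}-1/q)} .$$
The product is already fixed and $1/\theta_{k+1}-1/q>0$. We choose $j_k$ so large that this expression is at most $2^{-k}$. Then (4.7) converges, and $q_k\to q$.

*Step 6: the limit set.* Let $C_1$ be the sum of the series (4.7). The energy is at least the square of the total mass. By the Paley–Zygmund and Markov inequalities, the event
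$$\{\mu_N([0,1])\ge1/2,\ \ \mathcal E_\beta(\mu_N)\le8C_1^2\}$$
has probability at least $1/(8C_1)$. Let $\mathcal G$ be the set of paths for which it occurs for infinitely many $N$ and which are Hölder continuous of every order less than $1/2$. Then $\mathbb P(X\in\mathcal G)>0$.

For $X\in\mathcal G$, a subsequence of these measures converges weakly to a nonzero measure. The limit has finite $\beta$-energy, by lower semicontinuity. Its support $Z$ is therefore nonempty and $\dim Z\ge\beta$.

Let $t\in Z$ and $y_0=X(t)$. The intervals of each level are compact, disjoint and finite in number. Hence $t$ is the intersection of a chain $I_0\supset I_1\supset\cdots$ along which all the $G_j$ hold, as do all the $T_k$ with $m_k<\infty$. In case (II), passing to the limit in $T_1$ gives $\min_{J_1}\varphi(X-y_0)=0$.

Adding the inequalities (3.1), we find
$$\|X(a_j)-y_0-\ell_je\|\le\varepsilon\ell_j,\qquad\|X(b_j)-y_0-\ell_je\|\le\varepsilon\ell_j .$$
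For $j=0$ these are the inequalities in the statement. Combining them with Definition 3.2, with (3.2) and with $T_k$, we obtain
$$\varphi(X(u)-y_0)\ge\ell_{j+1}/2\qquad\text{for }u\in I_j\setminus I_{j+1},\ \ u\notin\textstyle\bigcup_kJ_k, \tag{4.8}$$
and
$$\ell_{j_k}\le\|X(u)-y_0\|\le3\ell_{j_k}\ \ \text{for }u\in J_k,\qquad\ell_{m_k}/2\le\min_{J_k}\varphi(X-y_0)\le2\ell_{m_k}. \tag{4.9}$$

In case (II), these relations show that $y_0$ is weakly efficient and not efficient.

In case (I), they show that $y_0$ is efficient. To find its degree, let $0<\eta<1$. By Hölder continuity, $\|X(u)-y_0\|\le C_\eta\ell_j^{1-\eta}$ on $I_j$, and by (4.3), $\ell_{j+1}\ge c_\eta\ell_j^{1+\eta}$. Thus (4.8) gives growth of order $(1+\eta)/(1-\eta)$ outside the intervals $J_k$, for every such $\eta$. Since $\ell_{m_k}=\ell_{j_k}^{q_k}$, it now follows from (4.9) that $\deg y_0=\lim q_k=q$. $\square$

Efficiency is a global property, so independent repetitions on small time intervals do not turn this positive probability into probability one. We shall instead insert the configuration near the minimum of a linear scalarization, where the rest of the path cannot dominate it.

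**Proposition 4.4.** *In both situations* (I) *and* (II), *almost surely, the points of the required kind in $S$ form a nonempty set of dimension at least $2\beta$.*

*Proof.* By the Hahn–Banach theorem there is a linear functional $f\le\varphi$. It satisfies $f(e)=1$ and $|f|\le\|\cdot\|$.

For an integer $M\ge1$, apply Proposition 4.3 to $X=W/(2M)$. We obtain a Borel set $\mathcal G_M$ of positive Wiener measure whose distinguished times $t\in Z$ satisfy
$$f(W(t))\le\min\{f(W(0)),f(W(1))\}-1.9M .$$

For $N\ge1$ and $0\le j<N$, put $t_j=j/N$ and $t_N=1$. Let $P_j$ be the event that the path $s\mapsto\sqrt N\,(W(t_j+s/N)-W(t_j))$, $s\in[0,1]$, belongs to $\mathcal G_M$. Let $O_j$ be the event that
$$f(W(u)-W(t_j))\ge-M/\sqrt N\ \ (u\le t_j),\qquad f(W(u)-W(t_{j+1}))\ge-M/\sqrt N\ \ (u\ge t_{j+1}).$$
It depends only on the increments outside $[t_j,t_{j+1}]$.

On $O_j\cap P_j$, each distinguished point $y_0$ of the middle piece satisfies
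$$\varphi(W(u)-y_0)\ge f(W(u)-y_0)\ge0.9M/\sqrt N\qquad\forall u\notin(t_j,t_{j+1}).$$
This has two consequences. First, $y_0$ is of the required kind in the whole of $S$. Second, $f(W)$ attains its minimum only in $(t_j,t_{j+1})$, so for fixed $M$ and $N$ the events $O_j\cap P_j$ are disjoint.

Let $\mathcal A$ be the union of the events $O_j\cap P_j$ over all $M$, $N$ and $j$. By the first consequence and Kaufman's theorem, it suffices to prove that $\mathbb P(\mathcal A)=1$.

We first show that some $O_j$ is likely to occur. Let $\xi_j$ be $\sqrt N$ times the oscillation of $f(W)$ on $[t_j,t_{j+1}]$. Its law does not depend on $j$ or $N$. If $f(W)$ attains its minimum in this interval, the inequalities defining $O_j$ hold with $\xi_j$ in place of $M$. By the reflection principle, these inequalities with a fixed $x\ge1$ in place of $M$ have probability at most $Cx^2/\sqrt{(j+1)(N-j)}$. Therefore
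$$\mathbb P(\text{no }O_j\text{ occurs})\le\sum_{j<N}\frac{C\,\mathbb E[\xi_0^2;\,\xi_0>M]}{\sqrt{(j+1)(N-j)}}\le C\,\mathbb E[\xi_0^2;\,\xi_0>M]. \tag{4.10}$$

Suppose now that $\mathbb P(\mathcal A)<1$. There is then a compact set $\mathcal C$ of paths, disjoint from $\mathcal A$, with $\mathbb P(W\in\mathcal C)=2\delta>0$. Fix $M$ so that (4.10) is at most $\delta$ for all $N$.

When some $O_j$ occurs, take the first such $j$. Replace the increments of $W$ on $[t_j,t_{j+1}]$ by those of an independent, rescaled Brownian path conditioned to lie in $\mathcal G_M$. The resulting path $W'$ belongs to $O_j\cap P_j\subset\mathcal A$. By disjointness, every Borel set $U$ of paths satisfies
$$\mathbb P(W'\text{ is defined and lies in }U)\le\sum_j\frac{\mathbb P(\{W\in U\}\cap O_j\cap P_j)}{\mathbb P(\mathcal G_M)}\le\frac{\mathbb P(W\in U)}{\mathbb P(\mathcal G_M)} .$$

Let $U$ be the set of paths whose uniform distance from $\mathcal C$ lies in $(0,\eta)$. With probability at least $\delta$, we have $W\in\mathcal C$ and $W'$ is defined, and then $W'\notin\mathcal C$. Moreover $\sup\|W'-W\|\to0$ in probability as $N\to\infty$. Hence
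$$\delta\le\mathbb P(W\in U)/\mathbb P(\mathcal G_M).$$
The right side tends to $0$ as $\eta\to0$, a contradiction. $\square$

*Proof of Theorem* 4.1. Apply Proposition 4.2 to all rational exponents. Points of degree at least $q>1$ have degree greater than every $q'<q$. Letting $q'\uparrow q$, we obtain all the upper bounds and the emptiness assertion in (c). We also obtain (4.1) on $WE(S)$, which implies $WE(S)=E(S)$ when $p>1/2$.

Proposition 4.4 in situation (I) gives (b) for $q>1$. In particular the degree $q^*$ is attained in (d). In situation (II), letting $2\beta\uparrow1-2p$, it gives (e).

To complete (c), apply (b) to all rational $q>1$ with $h(q)\ge0$, to the zero of $h$ if there is one, and to $q=\infty$ if $h(\infty)\ge0$. Every remaining $q$ with $h(q)\ge0$ is a decreasing limit of such rationals, and $h$ is continuous.

It remains to show that $\dim SE(S)\ge2-2p$; this completes (a) and the case $q=1$ of (b). Take closed, convex, pointed cones $K_i$ decreasing to $K$, with $K\setminus\{0\}\subset\operatorname{int}K_i$. The function $d_{-K}$ is bounded away from zero on the unit vectors outside $-\operatorname{int}K_i$. Hence every point which is efficient for $K_i$ is superefficient for $K$.

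Applying (b) to $K_i$ with $q\downarrow1$, we get $\dim SE(S)\ge2-2p(K_i)$ almost surely. Every compact subset of $\Sigma$ misses $-K_i$ for large $i$. The variational formula for the first eigenvalue then gives $p(K_i)\to p(K)$. $\square$

**5. Further Results about Planar Cones and the Pareto Order.** In the plane everything is explicit. If $K$ has opening angle $\alpha\in(0,\pi)$, then $\Sigma$ is an arc of length $2\pi-\alpha$, so $p=\pi/(2\pi-\alpha)>1/2$.

**Corollary 5.1.** *Let $n=2$ and let $K$ have opening angle $\alpha\in(0,\pi)$. Almost surely $WE(S)=E(S)$, and the largest degree is*
$$q^*=\frac{2\pi-\alpha}{\alpha}.$$
*For each fixed $q\in[1,q^*]$, the points of degree $q$ almost surely form a nonempty set of dimension $1/q-1/q^*$.*

For the Pareto order and two objectives with correlation $\varrho\in(-1,1)$, the reduction to a standard Brownian motion gives $\alpha=\arccos(-\varrho)$. The largest degree thus increases without bound as the objectives become more opposed.

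For independent objectives $q^*=3$. The efficient frontier has dimension $2/3$, and the points of degree $2$ have dimension $1/6$. By (4.1), for every $q>3$ the sets $S\cap(y_0-K+\delta B)$, where $B$ is the unit ball, have diameter $O(\delta^{1/q})$ uniformly in $y_0\in E(S)$. This fails for every $q<3$.

With a third objective the picture changes.

**Theorem 5.2.** *Let $K=\mathbb R^n_+$ with $n\ge3$. Then $p<1/2$. Consequently, for each fixed $q\in[1,\infty]$ there are almost surely efficient points of degree $q$, and almost surely $WE(S)\setminus E(S)$ has positive dimension $1-2p$.*

*Proof.* With $e=(1,\dots,1)$ we have $\varphi(y)=\max_iy_i$. By (2.1), $p$ is then nonincreasing in $n$. So let $n=3$; we must show that $\lambda=p(p+1)<3/4$. We use a test function depending on the distance from the boundary, as in the method of parallel curves [13].

Project the sphere stereographically, sending the center of the spherical triangle cut out by $-K$ to the origin, so that the spherical area has density $4(1+|z|^2)^{-2}$. The triangle is the intersection of three hemispheres whose poles make the angle $\arccos(1/\sqrt3)$ with its center. Each of them is mapped to a disk of radius $\sqrt3$.

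The image $Q$ of the triangle is therefore convex and bounded by three arcs of radius $\sqrt3$ meeting at right angles. These arcs turn through a total angle $2\pi-3\pi/2$. Hence the perimeter of $Q$ is $\sqrt3\pi/2=2\pi r_0$, where $r_0=\sqrt3/4$.

For $r\ge r_0$ put
$$s(r)=\frac{2r^2}{1+r^2},\qquad s_0=s(r_0)=\frac6{19},\qquad U(r)=\log\frac{s(r)}{s_0}.$$
Using the Euclidean distance in the plane, compare the functions
$$u(z)=U\big(r_0+\operatorname{dist}(z,Q)\big),\qquad u_0(z)=U\big(\max\{r_0,|z|\}\big).$$
The first is Lipschitzian on the sphere and vanishes outside $\Sigma$, so $\lambda$ is at most its Rayleigh quotient.

By Steiner's formula, the curve $\{\operatorname{dist}(\cdot,Q)=t\}$ has length $2\pi(r_0+t)$. By the coarea formula and conformal invariance, $u$ and $u_0$ have the same Dirichlet integral.

By the isoperimetric inequality, the set $\{\operatorname{dist}(\cdot,Q)\le t\}$ has Euclidean area at most $\pi(r_0+t)^2$. The spherical density decreases with $|z|$, so the spherical area of this set is at most that of the disk $\{|z|\le r_0+t\}$. Since $U$ is increasing, $\int u^2\ge\int u_0^2$ on the sphere.

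Thus $\lambda$ is at most the Rayleigh quotient of $u_0$. The variable $s-1$ is the height on the sphere. With $L=\log(19/3)=1.8458\ldots$, we obtain
$$\lambda\le\frac{\int_{s_0}^2(2-s)s^{-1}\,ds}{\int_{s_0}^2\log^2(s/s_0)\,ds}=\frac{2L-2+s_0}{2L^2-4L+4-2s_0}<\frac{2.01}{2.79}<\frac34 .$$
The remaining assertions follow from parts (b) and (e) of Theorem 4.1. $\square$

Two points are not settled here. When $p=1/2$, Theorem 4.1 provides efficient points of infinite degree, but it does not decide whether $WE(S)=E(S)$. Also, the exceptional null set in part (b) may depend on $q$; the simultaneous statement is proved for the sets of points of degree at least $q$.
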